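# A hindsight ADDIS principle and sharp power boundaries for online FWER control with clustered Gaussian signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exhaustive ADDIS algorithm controls the familywise error rate (FWER) in online multiple testing and can use up its entire significance level. We show that it can still be far from most powerful, because its thresholds are fixed before each test. We introduce the hindsight ADDIS algorithm, which decides on each hypothesis immediately but chooses the thresholds after seeing later $p$-values. It controls the FWER under the same assumptions: the null $p$-values are uniformly valid and independent of each other and of the non-nulls. For independent $z$-tests whose means follow a slowly switching symmetric two-state Markov chain, we determine the critical signal strength for exhaustive ADDIS procedures and for all online procedures that are valid under these assumptions. With conservative nulls, the two boundaries differ on an explicit parameter range. Between them, the power of every exhaustive ADDIS procedure tends to zero, while that of a single procedure built from the new algorithm tends to one. For fixed means $\pm\mu$, mean cluster length $L$ and long streams, the largest possible gain in expected true discoveries is a factor $\sqrt L$, up to logarithmic factors.

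## 1 Introduction

In online multiple testing, each hypothesis of an unbounded sequence must be decided before the next one is seen (Foster and Stine 2008). Controlling the probability of any false rejection then forces the individual significance levels to be small. Adaptive-Discard (ADDIS) procedures reduce this loss by charging the overall level for a test only if its $p$-value falls into a window chosen in advance (Tian and Ramdas 2021). Fischer, Bofill Roig and Brannath (2023a) lowered the charge until the FWER can be fully exhausted. In this paper we ask how much power is still left to gain.

The online setting requires an immediate decision, but the charge for that decision can be calculated later. When false hypotheses arrive in clusters, the next few $p$-values tell us where the window should have been placed. We show that using them is legitimate and that it can change the limiting power from zero to one.

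### 1.1 Problem formulation

Let $(H_i)_{i\in\mathbb N}$ be hypotheses with $p$-values $(P_i)_{i\in\mathbb N}$, and let $I_0\subseteq\mathbb N$ be the fixed index set of true hypotheses. An *online procedure* is a sequence of levels $\alpha_i\in[0,1]$ that are measurable with respect to $\mathcal G_{i-1}=\sigma(P_1,\dots,P_{i-1})$. It rejects $H_i$ if $P_i\le\alpha_i$. We write $V(i)$ for the number of false rejections up to step $i$ and $V$ for their total number, so that $\mathrm{FWER}=\mathbb P(V>0)$.

Fix $\alpha\in(0,1)$ and put $\alpha'=\alpha/(1-\alpha)$. We call a procedure *valid* if $\mathrm{FWER}\le\alpha$ for every $I_0$ and every distribution satisfying the assumption of Fischer et al. (2023a):

**(A)** The null $p$-values are mutually independent and independent of the collection of non-null $p$-values. They are uniformly valid, that is, each of their distribution functions $G$ satisfies $G(xy)\le xG(y)$ for $x,y\in[0,1]$.

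The distribution of the non-null $p$-values is unrestricted.

We evaluate power in the following *cluster model*. Let $(\theta_i)_{i\ge0}$ be a stationary Markov chain on $\{0,1\}$ that leaves either state with probability $\varepsilon\in(0,1/2]$. Its runs have mean length $L=1/\varepsilon$. Let $X_1,X_2,\dots$ be independent standard normal variables, independent of the chain. For $\mu>0$ and $s\ge0$, set
$$
Z_i=\begin{cases}X_i+\mu,&\theta_i=1,\\ X_i-s\mu,&\theta_i=0,\end{cases}
\qquad P_i=\bar\Phi(Z_i),
$$
where $\bar\Phi=1-\Phi$. The hypothesis $H_i$ of a non-positive mean is true if $\theta_i=0$, and $s$ measures how conservative the nulls are. Given the means, the tests are independent and (A) holds (Zhao, Small and Su 2019).

The power among the first $n$ hypotheses is the expected number of true discoveries divided by the expected number of false hypotheses:
$$
\mathrm{Pow}_n=\frac2n\sum_{i=1}^n\mathbb P(\theta_i=1,\ P_i\le\alpha_i).
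$$
The cluster model serves only to measure power. Validity always refers to all of (A).

### 1.2 Existing literature and contribution

An ADDIS procedure (Tian and Ramdas 2021) uses $\mathcal G_{i-1}$-measurable thresholds $0\le\lambda_i<\tau_i\le1$ and levels $\alpha_i<\tau_i$ such that
$$
\sum_{i}\frac{\alpha_iD_i}{\tau_i-\lambda_i}\le\alpha,\qquad D_i=\mathbf 1\{\lambda_i<P_i\le\tau_i\}.
$$
We call $(\lambda_i,\tau_i]$ the *window*. These procedures are valid because every uniformly valid $G$ satisfies
$$
G(a)\le a\,\frac{G(\tau)}{\tau}\le a\,\frac{G(\tau)-G(\lambda)}{\tau-\lambda}\qquad(a\le\tau,\ \lambda<\tau).\tag{1}
$$
The exhaustive ADDIS algorithm (Fischer et al. 2023a) starts from $\alpha^{(1)}=\alpha$ and allows any $\mathcal G_{i-1}$-measurable choice with
$$
\lambda_i\ge\alpha^{(i)}\tau_i,\qquad 
\frac{\alpha_i(1-\alpha^{(i)})}{\tau_i-\lambda_i}\le\alpha^{(i)},\qquad 
\alpha^{(i+1)}=\alpha^{(i)}-\frac{\alpha_i(1-\alpha^{(i)})}{\tau_i-\lambda_i}D_i.\tag{2}
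$$
Its authors proved that, if the whole level is spent and a mild regularity condition holds, no FWER controlling procedure can enlarge the event of making at least one rejection. This leaves open whether another procedure can make many more rejections.

The online closure principle (Fischer et al. 2022; Fischer and Ramdas 2024) describes the form of admissible procedures, but does not quantify their power. ADDIS-Graphs (Fischer et al. 2023b) accommodate local dependence and asynchronous tests, again with thresholds determined by earlier $p$-values. In offline testing, data-dependent thresholds for estimating the number of nulls were studied by Heesen and Janssen (2014) and MacDonald, Liang and Janssen (2017). Hidden Markov models are a standard description of clustered signals (Sun and Cai 2009). Kaddouri and Ndaoud (2026) study online and offline recovery of the states in the slowly mixing Gaussian case.

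Our main result uses the calibration
$$
\mu=\sqrt{2r\log n},\qquad \varepsilon=n^{-\beta},\qquad r>0,\ \beta\in(0,1),\ s\ge0\text{ fixed}.\tag{3}
$$
Chen and Arias-Castro (2017) used this scale for $\mu$ in online false discovery rate control. Define
$$
r_k=\max\Big\{\frac14,\ \frac1{1+s}-\frac{k\beta}{(1+s)^2}\Big\},\qquad \kappa=\min\{1+s,\,2\}.\tag{4}
$$
We prove that the best limiting power of exhaustive ADDIS procedures jumps from zero to one at $r=r_1$. For the class of all valid online procedures, it jumps at $r=r_\kappa$, and this boundary is attained by choosing windows in hindsight. For example, $s=1$ and $\beta=1/2$ give $r_1=3/8$ and $r_\kappa=1/4$. The negative results allow the procedure to know $n$ and all model parameters.

The comparison extends beyond ADDIS. For $s\le1$, no online procedure that controls the FWER whenever the null $p$-values are uniform given the past can pass the boundary $r_1$. For $s\ge1$, not even a valid offline procedure has nontrivial power below $r_\kappa$.

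### 1.3 Overview of the paper

Section 2 introduces the hindsight ADDIS algorithm. Section 3 gives finite-sample upper bounds on the power of ADDIS procedures and of all valid online procedures. Section 4 constructs concrete procedures, and Section 5 shows that they attain the resulting boundaries. All proofs are in the Appendix.

## 2 The hindsight ADDIS algorithm

To apply (1) to a null $p$-value $P_i$, it suffices that the window is independent of $P_i$. Under (A), it may therefore depend on later $p$-values as well. The difficulty is that further hypotheses must be tested while the charge for $H_i$ is still unknown. We set aside the largest possible charge as a deposit and return the unused part later. This device is the principle of pessimism of Zrnic, Ramdas and Jordan (2021).

**Definition 2.1 (Hindsight ADDIS algorithm).** Fix a delay $d\in\mathbb N_0$. Step $i$ consists of three parts.

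1. Calculate the available level
$$
w_i=\alpha-\sum_{j<i-d}K_j-\sum_{i-d\le j<i}\bar K_j,
$$
where both sums run over $j\ge1$.
2. Using $P_1,\dots,P_{i-1}$, choose $\alpha_i\in[0,1)$ and a minimal window length $\ell_i\in(0,1-\alpha_i]$ such that the deposit $\bar K_i=\alpha_i(1-w_i)/\ell_i$ is at most $w_i$. Reject $H_i$ if $P_i\le\alpha_i$.
3. If $j=i-d\ge1$, choose $\lambda_j\ge\alpha_j$ and $\tau_j\in[\lambda_j+\ell_j,1]$ as measurable functions of $(P_l)_{l\le i,\,l\ne j}$. Replace the deposit $\bar K_j$ by the charge
$$
K_j=\frac{\alpha_j(1-w_j)}{\tau_j-\lambda_j}D_j .
$$

Both $w_i$ and $\alpha_i$ are $\mathcal G_{i-1}$-measurable. Hence this is an online procedure, and no decision is postponed or revised. The window of $H_j$ must not depend on $P_j$, either directly or through quantities calculated from it.

**Theorem 2.2.** *Under (A), the hindsight ADDIS algorithm controls the FWER strongly at level $\alpha$.*

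**Remark 2.3.** The conditions in (2) imply $\alpha_i\le\alpha^{(i)}\tau_i\le\lambda_i$. Thus every exhaustive ADDIS procedure is obtained with $d=0$, $\ell_i=\tau_i-\lambda_i$ and $w_i=\alpha^{(i)}$.

## 3 Upper bounds on the power

In the cluster model, the densities of non-null and null $p$-values at the point $\bar\Phi(z)$ are
$$
f_1(z)=e^{\mu z-\mu^2/2},\qquad f_0(z)=e^{-s\mu z-s^2\mu^2/2}.
$$
The product $f_1^sf_0$ is constant. Since a sum of two positive numbers exceeds any weighted geometric mean of them, for $a,b>0$ we have
$$
af_1+bf_0\ \ge\ m(a,b):=a^{s/(1+s)}\,b^{1/(1+s)}\,e^{-s\mu^2/2}.\tag{5}
$$
We abbreviate
$$
\rho_k=m(1,\varepsilon^k)=\varepsilon^{k/(1+s)}e^{-s\mu^2/2},\qquad\text{so that }\rho_\kappa=\max\{\rho_{1+s},\rho_2\}.
$$

We first explain informally why $\rho_1$ and $\rho_\kappa$ matter. The expected charge per unit of $\alpha_i$ is roughly the conditional density of $P_i$ on the window. Inside a cluster of false hypotheses, the past leaves a probability $\varepsilon$ that the cluster has just ended. By (5), every window then costs at least of order $\rho_1$.

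Now suppose we also see what follows. If the next hypotheses are false, then $H_i$ is true with probability of order $\varepsilon^2$, and the best window costs about $\rho_2$. Otherwise it costs about $\rho_0$, but this case has probability of order $\varepsilon$. The total cost is of order $\rho_2+\varepsilon\rho_0$, and hence of order $\rho_\kappa$. For $s>0$ and small $\varepsilon$, this is much less than $\rho_1$.

The next result shows that these costs cannot be avoided. Let $F(u)=\Phi(\mu+\Phi^{-1}(u))$ be the distribution function of a non-null $p$-value, with $F(u)=1$ for $u\ge1$.

**Proposition 3.1.** *In the cluster model, the following bounds hold for every $n$.*

*(a) Every ADDIS or exhaustive ADDIS procedure satisfies $\mathrm{Pow}_n\le F\big(2\alpha'/(n\rho_1)\big)$.*

*(b) Every valid online procedure satisfies $\mathrm{Pow}_n\le F\big(8\alpha'/(n\rho_\kappa)\big)$.*

*(c) If $\mu\le\sqrt{2\log n}$, every valid online procedure satisfies*
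$$
\mathrm{Pow}_n\le F\Big(4\alpha'\,e^{-(\sqrt{2\log n}-\mu)^2/2}\Big).
$$

For (b) and (c), we hide uniform null $p$-values among the observations. A density bounded below by $p$ is compatible with a fraction $p$ of such nulls, a fact familiar from the estimation of the null proportion (Genovese and Wasserman 2004).

## 4 The two-window procedure

The argument above suggests testing only when the preceding statistics look non-null. The following statistics then select one of two windows.

**Definition 4.1 (Two-window procedure).** Choose $d\in\mathbb N$, a cut-off $c>0$, locations $z_0,z_1\in\mathbb R$ and a width $h>0$. Consider the windows
$$
\big(\bar\Phi(z_j+h),\ \bar\Phi(z_j)\big],\qquad j=0,1,
$$
and let $\ell$ be the smaller of their lengths. Choose $\alpha_*>0$ not exceeding either left endpoint. Define
$$
B_i=\mathbf 1\Big\{\frac1d\sum_{l=1}^dZ_{i-l}>c\Big\},\qquad 
A_i=\mathbf 1\Big\{\frac1d\sum_{l=1}^dZ_{i+l}>c\Big\},
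$$
with $B_i=0$ for $i\le d$. Apply the hindsight ADDIS algorithm with delay $d$ and $\ell_i=\ell$. Use the window with index $A_i$ for $H_i$, and test at the level
$$
\alpha_i=\alpha_*B_i\,\mathbf 1\{w_i\ge\alpha_*/\ell\}.
$$

For general $p$-values we put $Z_i=\bar\Phi^{-1}(P_i)$, with $Z_i=0$ if $P_i\in\{0,1\}$. Since $A_i$ does not involve $P_i$, Theorem 2.2 shows that the procedure is valid.

If $z_0=z_1$, the window $(\lambda,\tau]$ is known in advance, and we run the algorithm without delay, keeping $B_i$ unchanged. We call this the *one-window procedure*. It is an exhaustive ADDIS procedure whenever $\lambda\ge\alpha\tau$.

**Proposition 4.2.** *In the cluster model, suppose that $c\le\mu/2$, $dc^2\ge2\log(1/\varepsilon)$ and $(d+1)\alpha_*\le\alpha\ell/2$. Put*
$$
\Lambda=f_1(z_1)+\varepsilon^2f_0(z_1)+\varepsilon f_1(z_0)+\varepsilon f_0(z_0).
$$
*Then the two-window and the one-window procedure satisfy*
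$$
\mathrm{Pow}_n\ge F(\alpha_*)\Big(1-\frac dn-(d+1)\varepsilon-\frac{4(d+1)^2e^{\mu h}}{\alpha}\,n\alpha_*\Lambda\Big).\tag{6}
$$

To choose the locations, let $z(x)=\mu/2+(\log x)/\mu$ be the solution of $f_1(z)=x$. Direct calculation gives
$$
\varepsilon^kf_0(z(x))=x\,(\rho_k/x)^{1+s},\qquad f_0(z(x/\varepsilon))=\varepsilon^sf_0(z(x)).
$$
Hence $\Lambda\le4x$ for each of the following choices:
$$
\begin{aligned}
&\text{one window:}&&z_0=z_1=z(x),&&x\ge\rho_1,\\
&\text{two windows:}&&z_0=z(x/\varepsilon),\quad z_1=z(x),&&x\ge\rho_\kappa.
\end{aligned}\tag{7}
$$

## 5 Sharp power boundaries

Let $\Pi_n^{\mathrm{ADDIS}}$ be the supremum of $\mathrm{Pow}_n$ over all ADDIS and exhaustive ADDIS procedures. Let $\Pi_n^{\mathrm{online}}$ be the supremum over all valid online procedures. Both suprema allow tuning to $n$, $\mu$, $s$ and $\varepsilon$.

**Theorem 5.1.** *Consider the cluster model with calibration (3), and let $n\to\infty$.*

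*(a) If $r<r_1$, then $\Pi_n^{\mathrm{ADDIS}}\to0$. If $r>r_1$, there are exhaustive ADDIS procedures with $\mathrm{Pow}_n\to1$.*

*(b) If $r<r_\kappa$, then $\Pi_n^{\mathrm{online}}\to0$. If $r>r_\kappa$, there are two-window procedures with delay $d=16$ and $\mathrm{Pow}_n\to1$.*

*(c) There is one valid online procedure, depending only on $\alpha$, with $\mathrm{Pow}_n\to1$ for all $(r,s,\beta)$ such that $r>r_\kappa$. It is a Bonferroni combination of two-window procedures.*

By (4), the inequality $r_\kappa<r_1$ holds exactly when
$$
s>0\qquad\text{and}\qquad4\beta<(1+s)(3-s).
$$
For $s=1$ this includes every $\beta\in(0,1)$.

Since $r$ is proportional to the sample size of a $z$-test, $r_1/r_\kappa$ is the factor by which exhaustive ADDIS needs more data. For $s\le1$, we use $1-\beta\le(1+s)r_\kappa$ and $1\le4r_\kappa$ to obtain
$$
\frac{1+s-\beta}{(1+s)^2}\le\frac{1+5s}{(1+s)^2}\,r_\kappa\le\frac{25}{16}\,r_\kappa .
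$$
For $s\ge1$, the left-hand side is at most $\frac1{2(1+s)}+\frac{r_\kappa}2\le\frac32r_\kappa$. Thus $r_1/r_\kappa\le25/16$, with equality at $s=\beta=3/5$.

The gain does not depend on growing effect sizes. For fixed effects, the power of every valid online procedure tends to zero, so we compare expected numbers of true discoveries.

**Theorem 5.2.** *Consider the cluster model with fixed $\mu>0$ and $s\ge0$, and let $g=\min\{s,1\}/(1+s)$. There are constants $C$ and $L_0$, depending only on $\alpha$ and $\mu$, such that for every fixed $L\ge L_0$ and all sufficiently large $n$,*
$$
\frac{L^{g}}{C\log^2L}\ \le\ \frac{\Pi_n^{\mathrm{online}}}{\Pi_n^{\mathrm{ADDIS}}}\ \le\ C\,L^{g}\log^2L .
$$
*The lower bound is attained by a two-window procedure.*

The exponent is largest at $s=1$, where $g=1/2$. In particular, no constant bounds the factor by which the best exhaustive ADDIS procedure can be outperformed.

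Finally, we compare with two further classes of procedures. Call an online procedure *sequentially valid* if $\mathrm{FWER}\le\alpha$ whenever each $P_i$, $i\in I_0$, is uniform conditionally on $\mathcal G_{i-1}$. This includes every procedure whose error control uses the null distributions only conditionally on the past.

**Proposition 5.3.** *Consider the cluster model with calibration (3).*

*(a) If $s\le1$ and $r<r_1$, then $\mathrm{Pow}_n\to0$ for every sequence of sequentially valid procedures.*

*(b) If $s\ge1$ and $r<r_\kappa$, then every sequence of offline procedures based on $P_1,\dots,P_n$, possibly randomized, that controls the FWER under (A) has power at most $\alpha+o(1)$.*

For $s\le1$, part (a) shows that the improvement must use the independence of the nulls from *later* $p$-values. In part (b), $\alpha$ is the power of the trivial rule that rejects everything with probability $\alpha$. Hence, for $s\ge1$, hindsight windows reach the offline boundary although every decision is made on time.

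## 6 Discussion

We asked how much power remains after the ADDIS principle has been made exhaustive. In the cluster model, the possible gain in expected discoveries is unbounded, and the largest possible ratio of critical sample sizes is exactly $25/16$. Choosing the windows in hindsight achieves both under the existing assumptions. The boundaries do not depend on $\alpha$. One can therefore reach $r_\kappa$ by giving a small fixed share of the level to the procedure of Theorem 5.1(c) and running any other valid procedure with the rest.

These results are consistent with the optimality theorem of Fischer et al. (2023a), since we compare power and do not claim an inclusion of rejection events. They also have limits. The new algorithm uses (A) in full, so Theorem 2.2 does not cover studies in which later hypotheses or experiments are chosen in response to earlier null $p$-values. The bounds for all valid procedures require error control for arbitrary non-null distributions, and need not apply to procedures that are valid only in a parametric model. The constants are not optimized and we report no simulations, so the size of the gain in short streams remains to be assessed.

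## Appendix

### Proofs

**Proof of Theorem 2.2.** Let $W_i=\alpha-\sum_{j\le i}K_j$. Since $0\le K_j\le\bar K_j\le w_j$, we have $W_{i-1}\ge w_i$ and $W_i\ge w_i-\bar K_i\ge0$. Put
$$
R_i=\mathbf 1\{P_i\le\alpha_i\},\qquad N_i=\mathbf 1\{V(i)=0\},\qquad M_i=N_i(1-W_i).
$$
Then $M_0=1-\alpha$ and $M_i\le N_i$. It suffices to show that $\mathbb EM_i\ge\mathbb EM_{i-1}$ for every $i$.

If $i\notin I_0$, then $M_i-M_{i-1}=N_{i-1}K_i\ge0$. Let $i\in I_0$. The condition $\lambda_i\ge\alpha_i$ gives $R_iK_i=0$, and therefore
$$
M_i-M_{i-1}=N_{i-1}\big(K_i-R_i(1-W_{i-1})\big)
\ge N_{i-1}(1-w_i)\Big(\frac{\alpha_iD_i}{\tau_i-\lambda_i}-R_i\Big).
$$
The inequality removes $W_{i-1}$, which may depend on $P_i$ through the windows of earlier hypotheses.

Now condition on $(P_j)_{j\ne i}$. This fixes $N_{i-1}$, $w_i$, $\alpha_i$, $\lambda_i$ and $\tau_i$. By (A), it does not change the distribution of $P_i$. The conditional expectation of the last bracket is therefore non-negative by (1). Hence $\mathbb P(V(i)=0)\ge\mathbb EM_i\ge1-\alpha$ for all $i$. ∎

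The upper bounds rest on the following lemma.

**Lemma A.1.** *Let $(\alpha_i)$ be valid or sequentially valid. Let $P_1,P_2,\dots$ be independent, and suppose that the law of $P_i$ is at least $p_i$ times the uniform law, where $p_i\in[0,1]$. Then $\sum_ip_i\,\mathbb E\alpha_i\le\alpha'$.*

**Proof.** Write the law of $P_i$ as $p_i\,\mathrm{Unif}+(1-p_i)Q_i$. Draw a set $I$ by including each $i$ independently with probability $p_i$. Given $I$, draw the $P_i$ independently, from the uniform law if $i\in I$ and from $Q_i$ otherwise. This leaves the joint law of the $p$-values unchanged. Let $V$ count the rejections in $I$. Since $(\mathbf 1\{i\in I\},P_i)$ is independent of $\alpha_i$, we have $\mathbb EV=\sum_ip_i\mathbb E\alpha_i$.

Fix $I$ and condition on $P_1,\dots,P_j$. Under the resulting law, the first $j$ coordinates are constant, all coordinates are independent, and those in $I\cap\{j+1,j+2,\dots\}$ are uniform. The procedure controls the FWER under this law with the latter set as the true hypotheses. Thus the conditional probability of a rejection in $I$ after step $j$ is at most $\alpha$.

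Apply this on the event that the $k$th rejection in $I$ occurs at step $j$, and sum over $j$. We obtain $\mathbb P(V\ge k+1\mid I)\le\alpha\,\mathbb P(V\ge k\mid I)$. Together with $\mathbb P(V\ge1\mid I)\le\alpha$, this gives $\mathbb EV\le\sum_{k\ge1}\alpha^k=\alpha'$. ∎

**Proof of Proposition 3.1.** The variable $X_i$ is independent of $(\theta_i,\alpha_i)$, the function $F$ is concave, and $\sum_{i\le n}\mathbb E\theta_i=n/2$. Jensen's inequality gives
$$
\mathrm{Pow}_n=\frac2n\sum_{i\le n}\mathbb E[\theta_iF(\alpha_i)]\le F\Big(\frac{2S}{n}\Big),\qquad S=\sum_{i\le n}\mathbb E[\theta_i\alpha_i].\tag{8}
$$
It remains to bound $S$.

(a) Both types of procedure satisfy $\sum_i\alpha_iD_i/(\tau_i-\lambda_i)\le\alpha'$. For the exhaustive algorithm this follows from (2) and $0\le\alpha^{(i)}\le\alpha$. Let $\pi_i=\mathbb P(\theta_i=1\mid\mathcal G_{i-1})$, which lies in $[\varepsilon,1-\varepsilon]$. By (5), the density of $P_i$ given $\mathcal G_{i-1}$ is at least $m(\pi_i,1-\pi_i)\ge\pi_i\rho_1$. The window is $\mathcal G_{i-1}$-measurable, so
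$$
\alpha'\ge\sum_{i\le n}\mathbb E\Big[\frac{\alpha_iD_i}{\tau_i-\lambda_i}\Big]\ge\rho_1\sum_{i\le n}\mathbb E[\pi_i\alpha_i]=\rho_1S .
$$

(b) Let $J$ be the set of odd indices or the set of even indices in $\{1,\dots,n\}$. Conditionally on $(\theta_j)_{j\notin J}$, the $p$-values are independent. For $i\in J$, the conditional density of $P_i$ is $u_if_1+(1-u_i)f_0$, where $u_i=\mathbb P(\theta_i=1\mid\theta_{i-1},\theta_{i+1})$. Applying Lemma A.1 conditionally and using (5), we get
$$
\sum_{i\in J}\mathbb E\big[m(u_i,1-u_i)\,\alpha_i\big]\le\alpha'.\tag{9}
$$
Let $t_{xy}$ denote the transition probabilities of the chain. Since $m$ is homogeneous of degree one,
$$
\mathbb E\big[m(u_i,1-u_i)\mid\theta_{i-1}=x\big]=\sum_{y\in\{0,1\}}m(t_{x1}t_{1y},\,t_{x0}t_{0y}).
$$
The term with $y\ne x$ equals $\varepsilon(1-\varepsilon)\rho_0=(1-\varepsilon)\rho_{1+s}$. The term with $x=y=1$ is at least $(1-\varepsilon)^2\rho_2$. Hence the sum is at least $(1-\varepsilon)^2\rho_\kappa$ for $x=1$. As $\rho_0\ge\rho_\kappa$, it is at least $\varepsilon(1-\varepsilon)\rho_\kappa$ for $x=0$. In both cases it is at least $t_{x1}\rho_\kappa/2$.

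Given $\theta_{i-1}$, the level $\alpha_i$ is independent of $(\theta_i,\theta_{i+1})$. The $i$th term in (9) is therefore at least $\rho_\kappa\mathbb E[\theta_i\alpha_i]/2$. Adding the two parity classes gives $S\le4\alpha'/\rho_\kappa$.

(c) For $t\ge0$, define
$$
p=f_1(-t)=e^{t^2/2-(\mu+t)^2/2},\qquad 
\delta=\int(p-f_1)_+\,d\Phi,\qquad 
\tilde f=\frac{\max\{p,f_1\}}{1+\delta}.\tag{10}
$$
Then $\tilde f$ is a density, and $\delta\le p\,\Phi(-t)\le\frac12e^{-(\mu+t)^2/2}$.

Condition on the whole chain $\theta$, and replace $f_1$ by $\tilde f$ at all $i\le n$ with $\theta_i=1$. Write $\tilde{\mathbb E}$ for expectation under the modified law. Since $\tilde f\ge f_1/(1+\delta)$, we have $\tilde{\mathbb E}\alpha_i\ge(1+\delta)^{-(n-1)}\mathbb E[\alpha_i\mid\theta]$ for $i\le n$. Since $\tilde f\ge p/(1+\delta)$, Lemma A.1 gives
$$
\frac p{1+\delta}\sum_{i\le n}\theta_i\,\tilde{\mathbb E}\alpha_i\le\alpha'.
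$$
Thus $S\le\alpha'(1+\delta)^n/p$. The choice $t=\sqrt{2\log n}-\mu$ yields $(1+\delta)^n\le e^{1/2}<2$ and $np=e^{t^2/2}$. The claim follows from (8). ∎

**Proof of Proposition 4.2.** Let $\eta=(d+1)\varepsilon$ and $i>d$. Given $\theta_i$, the next $d$ states all equal $\theta_i$ with probability at least $1-d\varepsilon$. On that event, $A_i\ne\theta_i$ has probability at most $e^{-dc^2/2}\le\varepsilon$, because $0<c\le\mu/2$. The chain is reversible, so the same argument applies to $B_i$. Hence
$$
\mathbb P(A_i\ne\theta_i\mid\theta_i)\le\eta,\qquad \mathbb P(B_i\ne\theta_i\mid\theta_i)\le\eta.
$$
By the Markov property, $A_i$, $B_i$ and $Z_i$ are independent given $\theta_i$. On the window with index $j$, the non-null density is at most $e^{\mu h}f_1(z_j)$ and the null density is at most $f_0(z_j)$. Distinguishing the four values of $(\theta_i,A_i)$, we obtain
$$
\mathbb E\Big[\frac{B_iD_i}{\tau_i-\lambda_i}\Big]
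\le e^{\mu h}f_1(z_1)+\eta^2f_0(z_1)+\eta e^{\mu h}f_1(z_0)+\eta f_0(z_0)
\le(d+1)^2e^{\mu h}\Lambda .
$$
Put $\Gamma=\alpha_*\sum_{i\le n}B_iD_i/(\tau_i-\lambda_i)$. Then $\sum_{i\le n}K_i\le\Gamma$ and $\mathbb E\Gamma\le(d+1)^2e^{\mu h}n\alpha_*\Lambda$.

At any step, at most $d$ deposits are open, and each is at most $\alpha_*/\ell$. On the event $\{\Gamma\le\alpha/2\}$ we therefore have $w_i\ge\alpha/2-d\alpha_*/\ell\ge\alpha_*/\ell$, and so $\alpha_i=\alpha_*B_i$, for all $i\le n$. Consequently,
$$
\mathrm{Pow}_n=F(\alpha_*)\,\frac2n\sum_{i\le n}\mathbb P(\theta_i=1,\alpha_i=\alpha_*)
\ge F(\alpha_*)\Big(1-\frac dn-\eta-2\,\mathbb P(\Gamma>\alpha/2)\Big).
$$
Markov's inequality gives (6). ∎

**Proof of Theorem 5.1.** Take $k=1$ for (a) and $k=\kappa$ for (b). For $u>0$ we have $\bar\Phi^{-1}(n^{-u+o(1)})\sim\sqrt{2u\log n}$. Hence $F(n^{-u+o(1)})$ tends to zero if $u>r$ and to one if $u<r$. Moreover, $\rho_k=n^{-sr-k\beta/(1+s)}$.

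*Below the boundary.* If $r<1/4$, then $(1-\sqrt r)^2>r$, and Proposition 3.1(c) shows that the power tends to zero. If $1/4\le r<r_k$, then $1-sr-k\beta/(1+s)>r$, and Proposition 3.1(a) or (b) gives the same conclusion.

*Above the boundary.* Let $r>r_k$, so that $r-1>-sr-k\beta/(1+s)$. For sufficiently small fixed $\xi>0$, we have $x:=n^{r-1-2\xi}\ge\rho_k$. Set $u=r-\xi$ and
$$
d=16,\qquad c=\tfrac14\sqrt{2\log n},\qquad h=1/\log n,\qquad \alpha_*=n^{-u}.
$$
Choose the locations by (7), with one window for (a) and two windows for (b). Then $z_j=y_j\sqrt{2\log n}$, where
$$
y_1=\sqrt r-\frac{1+2\xi}{2\sqrt r},\qquad 
y_0=y_1\ \text{ in (a)},\qquad 
y_0=\sqrt r-\frac{1-\beta+2\xi}{2\sqrt r}\ \text{ in (b)}.
$$
At $\xi=0$ these numbers lie in $(-\sqrt r,\sqrt r)$, because $0<1-\beta<1<4r$. By decreasing $\xi$, we can thus ensure that
$$
\max\{y_0^2,y_1^2\}<u<r.\tag{11}
$$
The window with index $j$ has length $n^{-y_j^2+o(1)}$, so $\alpha_*/\ell\to0$ at a polynomial rate. The normal hazard rate at $z$ is at most $|z|+1$. The endpoints $\lambda<\tau$ of either window therefore satisfy $\log(\tau/\lambda)\le h(|z_j|+h+1)\to0$. For large $n$, it follows that $\lambda\ge\alpha\tau\ge\alpha\ell\ge\alpha_*$. Hence both procedures are well defined, and the one-window procedure is an exhaustive ADDIS procedure.

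Furthermore, $c\le\mu/2$ and $dc^2=2\log n\ge2\log(1/\varepsilon)$, so Proposition 4.2 applies. We have $F(\alpha_*)\to1$, $\mu h\to0$ and $n\alpha_*\Lambda\le4n^{-\xi}$. By (6), the power tends to one.

*Part (c).* For $z_j=y_j\sqrt{2\log n}$, each of the four terms of $n^{1-u}\Lambda$ is a power of $n$ whose exponent is continuous in $(u,y_0,y_1)$. The preceding argument needs only $r>1/4$, condition (11) and the negativity of these exponents. For every $(r,s,\beta)$ with $r>r_\kappa$, we may therefore choose a rational triple $(u,y_0,y_1)$.

Enumerate the rational triples with $u>0$ by $a\in\mathbb N$. For all $a,b\in\mathbb N$, run the two-window procedure of the $a$th triple, with $2^b$ in place of $n$ in the formulas for $c$, $h$, $\alpha_*$ and $z_j$, at the overall level
$$
\alpha_{a,b}=\frac{\alpha\,2^{-a}}{b(b+1)}.
$$
Omit a copy if its $\alpha_*$ exceeds a left window endpoint. Test $H_i$ at the largest level offered by any copy. This maximum exists, since copy $(a,b)$ offers at most $\alpha_{a,b}$ and these numbers sum to $\alpha$. The combined procedure is valid by Theorem 2.2 and the Bonferroni inequality.

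Given $(r,s,\beta)$ with $r>r_\kappa$, fix a suitable $a$ and let $b=\lceil\log_2n\rceil$. Then $\alpha_{a,b}=n^{-o(1)}$, and replacing $n$ by $2^b$ changes $\alpha_*$, $\ell$ and $\Lambda$ by factors $n^{o(1)}$. For large $n$, this copy is therefore not omitted and satisfies the conditions of Proposition 4.2 at level $\alpha_{a,b}$. Its power tends to one by (6), and the combined procedure makes all of its rejections. ∎

**Proof of Theorem 5.2.** Take $k=1$ for the ADDIS class and $k=\kappa$ for the online class, and write $\Pi_n$ for the corresponding supremum. Choose $c=\mu/2$ and $d=\lceil8\mu^{-2}\log L\rceil$. Let $L_0\ge3$ be such that $(d+1)/L\le1/4$ for all $L\ge L_0$.

Use (7) with $x=\rho_k$. Fix $h>0$ so small that $e^{\mu h}\le2$ and that both windows satisfy $\lambda\ge\alpha\tau$. None of these choices depends on $n$. Set
$$
\alpha_*=\frac{\alpha}{128\,(d+1)^2\,n\rho_k}.
$$
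For large $n$, Proposition 4.2 applies, and each of the three subtracted terms in (6) is at most $1/4$. Together with Proposition 3.1, this gives
$$
\tfrac14F(\alpha_*)\le\Pi_n\le F\big(8\alpha'/(n\rho_k)\big).
$$
For fixed $t>0$, we have $\bar\Phi^{-1}(tv)-\bar\Phi^{-1}(v)\to0$ as $v\to0$. L'Hôpital's rule then gives $F(tv)/F(v)\to t$. Hence, for large $n$,
$$
\frac{\alpha}{513\,(d+1)^2\rho_k}\le\frac{\Pi_n}{F(1/n)}\le\frac{9\alpha'}{\rho_k}.
$$
Divide the bounds for the online class by those for the ADDIS class. The result follows from $\rho_1/\rho_\kappa=L^{g}$ and $d+1=O(\log L)$. ∎

**Proof of Proposition 5.3.** (a) Proposition 3.1(c) uses validity only through Lemma A.1, so it also holds for sequentially valid procedures. This settles the case $r<1/4$.

For $1/4\le r<r_1$, let $q_i$ be the density of $P_i$ given $\mathcal G_{i-1}$ in the cluster model. Recall that $q_i\ge m(\pi_i,1-\pi_i)$. One of $\pi_i$ and $1-\pi_i$ is at least $1/2$, and the other is at least $\varepsilon$. Since $s\le1$, it follows that $q_i\ge p:=\rho_1/2$.

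Draw a set $I$ by including each index independently with probability $p$. Then generate the $p$-values in order. Given the past, draw $P_i$ uniformly if $i\in I$, and from the density $(q_i-p)/(1-p)$ otherwise. The event $\{i\in I\}$ is independent of $\mathcal G_{i-1}$, so the $p$-values have the same joint law as in the cluster model.

Given $I$, the $p$-values in $I$ are uniform conditionally on the past. This remains true for the indices after $j$ if we also fix $P_1,\dots,P_j$. The geometric tail argument from Lemma A.1 therefore applies and gives $p\sum_i\mathbb E\alpha_i\le\alpha'$. By (8), $\mathrm{Pow}_n\le F(4\alpha'/(n\rho_1))\to0$.

(b) We first derive an offline substitute for Lemma A.1. Let
$$
E=[0,\mu+\sqrt\mu\,],\qquad \bar f=f_1(\mu+\sqrt\mu)=n^{r+o(1)}.
$$
Both $f_0$ and $f_1$ are at most $\bar f$ on $E$, and a non-null statistic lies in $E$ with probability tending to one.

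Suppose the $p$-values are independent and those in a fixed set $J$ have a density that is at least $p>0$ everywhere and at most $\bar f$ on $E$. Let $T$ count the rejected $i\in J$ with $Z_i\in E$. Hide uniform nulls in $J$ with probability $p$, as in Lemma A.1. Given the data and any randomization, the $T$ counted hypotheses are independently true, each with probability at least $q=p/\bar f$. FWER control therefore implies $\mathbb E[1-e^{-qT}]\le\alpha$. Since $T\le|J|$ and $Te^{-qT}\le1/q$, we obtain
$$
\mathbb ET=\mathbb E[T(1-e^{-qT})]+\mathbb E[Te^{-qT}]\le\alpha|J|+\bar f/p.\tag{12}
$$

Suppose that $r<1/4$. Condition on $\theta$ and let $J=\{i\le n:\theta_i=1\}$. Replace $f_1$ by the density $\tilde f$ from (10), now with $t=\sqrt{2\log n}-\mu+1$. Then $n\delta\to0$, $\tilde f\le\bar f$ on $E$, and $\tilde f\ge n^{-1+(1-\sqrt r)^2+o(1)}$ everywhere. The last term of (12) is thus $n^{2\sqrt r+o(1)}=o(n)$. Returning to the original law costs at most the factor $(1+\delta)^n\to1$. As $\mathbb E|J|=n/2$, the expected number of true discoveries is at most $\alpha n/2+o(n)$.

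Finally, suppose that $1/4\le r<r_\kappa=r_2$. Condition on the states outside one parity class, as in the proof of Proposition 3.1(b). Let $J$ consist of the indices in this class with $\theta_{i-1}=\theta_{i+1}=1$. Their conditional densities are mixtures of $f_0$ and $f_1$ and are at least $m((1-\varepsilon)^2,\varepsilon^2)\ge\rho_2/4$. The last term of (12) is therefore at most
$$
4\bar f/\rho_2=n^{(1+s)r+2\beta/(1+s)+o(1)}=o(n).
$$
The sets $J$ of the two parity classes have total expected size at most $n/2$. The expected number of false hypotheses among the first $n$ that belong to neither set is at most $n\varepsilon=o(n)$. Adding (12) over both classes again bounds the expected number of true discoveries by $\alpha n/2+o(n)$. ∎
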